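\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Push-Relabel in Smoothed Near-linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast implementations of Push-Relabel rely on two heuristics, gap relabeling and global relabeling. We prove that either one reduces the smoothed running time on grids from at least quadratic to near-linear. Take any grid network in any fixed dimension, and perturb its terminal capacities by a faint, slowly varying random field. Then unmodified FIFO Push-Relabel with either heuristic finds a maximum flow in expected time $n\log^{O(1)}n$, with polynomial dependence on the inverse amplitude of the noise. Without the heuristics, the smoothed time is $\Omega(n^2)$ under every selection rule. The same separation holds on every piecewise constant image with independent Gaussian pixel noise. Both results rest on a deterministic bound for arbitrary graphs: if the side of each node in the minimum cut is certified by a set of at most $k$ nodes, the algorithm takes $O(k^3m)$ time. We also show that on smoothed grids, any prediction that violates optimality at $\eta$ nodes can be repaired in time $\eta\log^{O(1)}n$.
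\end{abstract}

\section{Introduction}
Maximum flow can now be solved in almost-linear time \cite{chen}, and by a recent preprint in near-linear expected time \cite{wice}. The algorithms in everyday use are much older. One of them is the Push-Relabel algorithm of Goldberg and Tarjan \cite{gt}. Its FIFO and highest-label versions take $O(n^3)$ and $O(n^2\sqrt m)$ time, and these bounds are tight \cite{cm}. Its observed running time is far smaller, provided that it is run with the \emph{gap relabeling} or \emph{global relabeling} heuristic \cite{dm,cg}.

Davies, Vassilvitskii and Wang \cite{dvw} sought a theoretical justification for gap relabeling, with image segmentation as their application. They proved that Push-Relabel with this heuristic can be warm-started from a prediction of error $\eta$ in time $O(\eta n^2)$. Their potential argument needs only that heights are $O(n)$, so it does not separate the algorithm with the heuristic from the algorithm without it. The bound is also quadratic even when $\eta=1$.

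In this work we prove such a separation, and it is nearly a factor of $n$. We use smoothed analysis \cite{spt}: an adversary chooses a grid network, and its terminal capacities are then slightly perturbed. On these inputs the textbook algorithm runs in near-linear time with either heuristic, and can need quadratic time with neither. The same analysis gives a warm start whose cost is nearly proportional to the number of errors in the prediction.

\subsection{Preliminaries}
\textbf{Networks, flows and cuts.} Let $V$ be the set of $n$ nodes other than the source $s$ and sink $t$. Let $E$ be the set of arcs between them, and put $m=n+|E|$. Capacities are nonnegative reals, and arithmetic takes unit time. We write $c(X,Y)$ for the total capacity from $X$ to $Y$, and $b(X)=\sum_{v\in X}b_v$ for a vector $b$. The \emph{weight} of $v$ is $b_v=c(s,v)-c(v,t)$, and the \emph{gain} of $S\subseteq V$ is
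\[
g(S)=g_b(S)=b(S)-c(S,V\setminus S).
\]
The cut with source side $S\cup\{s\}$ has capacity $c(s,V)-g(S)$, so minimum cuts are the maximizers of $g$. Since $g$ is supermodular, its maximizers are closed under union and intersection.

We keep all terminal arcs saturated. A \emph{pseudo-flow} is any $f$ with $0\le f\le c$ on $E$. Let $e(v)$ be $b_v$ plus the inflow of $v$ minus its outflow. Node $v$ has \emph{excess} if $e(v)>0$ and \emph{deficit} if $e(v)<0$. Let $r(X,Y)$ be the total residual capacity from $X$ to $Y$. For every pseudo-flow,
\begin{equation}\label{eq:gain}
g(S)=e(S)-r(S,V\setminus S).
\end{equation}
The \emph{reversed network} has all arcs reversed and all weights negated. Reversal exchanges excess with deficit, and the source side with the sink side.

\medskip\noindent\textbf{Prediction and error.} A prediction is a pair $(f,S)$ of a pseudo-flow and a set. A node is \emph{violated} if it is in $S$ and has deficit, is outside $S$ and has excess, or is an endpoint of a residual arc from $S$ to $V\setminus S$. The \emph{error} $\eta$ is the number of violated nodes. Unlike the error in \cite{dvw}, it ignores the sizes of the violations. If $\eta=0$ we call the pair \emph{optimal}. Then $g(S)$ equals the total excess, so $S$ is a minimum cut by \eqref{eq:gain}, and every other minimum cut also forms an optimal pair with $f$. A maximum flow is recovered from an optimal pair by flow decomposition in $O(m\log n)$ time \cite{slt}.

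\paragraph{Push-Relabel.} Heights $h:V\to\{0,\dots,n\}$ are \emph{valid} if deficit nodes have height $0$ and $h(u)\le h(v)+1$ for every residual arc $(u,v)$. Thus $h(v)$ is at most the residual distance from $v$ to a deficit node. Nodes of height $n$ are \emph{dead}, and the other excess nodes are \emph{active}. A residual arc $(u,v)$ is \emph{admissible} if $h(u)=h(v)+1$. Algorithm~\ref{alg:pr} is the usual first phase of Push-Relabel, where a deficit stands for unused capacity to $t$. Its rounds are the passes over a FIFO queue.

\begin{algorithm}[ht]
\caption{FIFO Push-Relabel}\label{alg:pr}
\begin{algorithmic}
\State \textbf{Input}: a network, a pseudo-flow $f$ and valid heights $h$ (a cold start has $f=0$)
\While{some node is active} \Comment{one iteration is a \emph{round}}
\For{each $v$ that is active at the start of the round, in any order}
\While{$v$ is active and has an admissible arc $(v,w)$}
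\State Push $\min\{e(v),r(v,w)\}$ units from $v$ to $w$
\EndWhile
\If{$v$ is still active}
\State Relabel: $h(v)\gets\min\bigl(\{n\}\cup\{h(w)+1:r(v,w)>0\}\bigr)$
\EndIf
\EndFor
\EndWhile
\State \textbf{Output}: $f$ and the set $S$ of nodes with no residual path to a deficit node
\end{algorithmic}
\end{algorithm}

Under \emph{gap relabeling}, whenever some height $\theta<n$ is unoccupied, all nodes above $\theta$ are raised to $n$. Under \emph{global relabeling}, after every $\Theta(m)$ units of work each height is reset to the residual distance to a deficit node, or to $n$ if there is no path. Each heuristic costs a constant factor in overhead. With or without them, heights stay valid and never decrease, deficits never grow, and Algorithm~\ref{alg:pr} outputs an optimal pair in $O(n^3)$ time \cite{gt,cg}.

\paragraph{Smoothed grids.} In a \emph{grid network}, $V\subset\Z^d$, arcs join nodes at $\ell_\infty$-distance $1$, and the arcs of $E$ incident to any node have total capacity at most $U$. Terminal capacities are unrestricted. The dimension $d$ is a constant, so $m=O(n)$. For an integer $\rho\ge2$ and $z\in\Z^d$, the \emph{tile} $Q_z$ is $V\cap(\rho z+\{0,\dots,\rho-1\}^d)$. Let $Q_z^j$ be the union of the tiles $Q_y$ with $\|y-z\|\le j$. Norms and distances are $\ell_\infty$ unless stated otherwise.

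\begin{definition}\label{def:smooth}
A grid network with fixed capacities on $E$ and random weights $b$ is \emph{$(\sigma,\rho)$-smoothed} if every nonempty tile $Q_z$ has a fixed vector $\psi_z\ge0$, at least $1$ on $Q_z$ and zero outside $Q_z^1$, with the following property. One can write $b=b'+\lambda\psi_z$, where conditionally on $b'$ the scalar $\lambda$ has density at most $1/\sigma$.
\end{definition}

The simplest example starts from arbitrary weights and adds to each tile one independent offset, uniform in $[0,\sigma]$. In an image, this is a slight unevenness of illumination. Adding further independent noise preserves the definition. We will assume
\begin{equation}\label{eq:scale}
\sigma\rho\ \ge\ 4d\,5^d\,U\ln(5\rho).
\end{equation}
For any $\sigma\le U/2$, this holds with $\rho=O(\frac U\sigma\log\frac U\sigma)$.

Our second model has independent noise at each pixel, as in the classical image restoration problem \cite{gps}.

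\begin{definition}\label{def:image}
Fix constants $U,J,L,\sigma>0$. A \emph{piecewise constant image with white noise} is a grid network on $\{1,\dots,N\}^2$, with arcs in both directions between horizontal and vertical neighbors, and with weights $b=\bar b+\sigma\xi$. Here $|\bar b_v|\le L$, and the $\xi_v$ are independent standard Gaussians. There must be a set of contours $\Gamma\subset\Z^2$ such that (1) every $\ell\times\ell$ square contains at most $L\ell$ points of $\Gamma$, and (2) every square that meets $V$ and misses $\Gamma$ lies in $V$, has constant $\bar b$, and has capacity $J$ on all its arcs.
\end{definition}

\subsection{Technical contribution}
Our main result concerns Algorithm~\ref{alg:pr} as it stands. The algorithm is told nothing about $\sigma$, $\rho$ or the tiles.

\begin{theorem}\label{thm:main}
On every $(\sigma,\rho)$-smoothed grid network satisfying \eqref{eq:scale}, FIFO Push-Relabel with gap relabeling, global relabeling, or both runs in expected time $O(n(\rho\log n)^{3d})$.

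For all $\sigma\le U/16$ and all $\rho$, there are $(\sigma,\rho)$-smoothed grid networks on which cold-start Push-Relabel with neither heuristic makes $\Omega(n^2)$ relabels, under every rule for selecting active nodes.
\end{theorem}

Condition \eqref{eq:scale} asks fainter noise to vary more slowly. Noise with a power-law spectrum has a component at every scale, so it meets the condition at every amplitude.

\begin{corollary}\label{cor:gauss}
Fix $d\ge2$ and $d-2<\alpha<d$. To the weights of any grid network, add a stationary Gaussian field with spectral density at least $\sigma_0^2\|\omega\|^{-\alpha}$ on $[-\pi,\pi]^d$. Then FIFO Push-Relabel with either heuristic runs in expected time $(2+U/\sigma_0)^{O(1)}\,n\log^{3d}n$.
\end{corollary}

In the plane this allows arbitrarily small $\alpha>0$. White noise is the borderline case $\alpha=0$. There we prove a separation that holds image by image.

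\begin{theorem}\label{thm:white}
On every piecewise constant image with white noise, cold-start FIFO Push-Relabel takes expected time $n\log^{O(1)}n$ with either heuristic, and $\Omega(n^2)$ with neither.
\end{theorem}

Both upper bounds go through one parameter of the network.

\begin{definition}\label{def:cert}
A set $C\subseteq V$ is a \emph{source certificate} if $g(C)>g(C')$ for all $C'\subsetneq C$. A \emph{sink certificate} is a source certificate of the reversed network. The \emph{certificate size} of a network is the least $k$ such that every node lies in a source or sink certificate with at most $k$ nodes.
\end{definition}

A certificate proves on which side of the minimum cut its nodes lie, whatever the rest of the network looks like. Push-Relabel never searches for certificates, but it is fast whenever small ones exist.

\begin{theorem}\label{thm:det}
On any network with certificate size $k$, from any pseudo-flow and valid heights, FIFO Push-Relabel with either heuristic runs in time $O(k^3m)$.
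\end{theorem}

Section~\ref{sec:det} proves this bound. Sink-side nodes always stay below height $k$. The main step shows that source-side nodes are forced to rise, even if flow keeps streaming through them. After $O(k^3)$ rounds a gap opens, and the heuristic removes the whole source side at once.

Section~\ref{sec:smooth} shows that smoothed grids have small certificates. We prove that an arbitrary change inside a box is outweighed by a tiny shift of the weights on the ring around it. The noise hides such a shift. So the influence of a box on a distant node is at most half the largest influence of a nearby box, and influence decays exponentially.

Section~\ref{sec:warm} uses certificates to repair a prediction without reading the whole network.

\begin{theorem}\label{thm:warm}
Consider a $(\sigma,\rho)$-smoothed grid network satisfying \eqref{eq:scale}. Given a prediction and the list of its $\eta$ violated nodes, Algorithm~\ref{alg:warm} turns it into an optimal pair. With probability at least $1-1/n$, it takes $O(\eta(\rho\log n)^{4d})$ time for all predictions simultaneously. If the violated nodes lie in a set $W_0$ fixed before the noise is drawn, the expected time is $O(|W_0|\rho^{4d})$.
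\end{theorem}

For constant $\rho$, re-solving after a change to a fixed set of pixels therefore costs constant expected time per pixel, however large the changes are. Taking $W_0=V$ gives a minimum cut in linear expected time. We have not optimized the exponents in these bounds.

\subsection{Related work}
The heuristics are evaluated in \cite{dm,cg}, and flow algorithms are compared on vision instances in \cite{bk}. Mikkelstrup et al.\ \cite{mik} recently bounded the Boykov--Kolmogorov algorithm by $O(n^3)$ on such instances with bounded integer capacities. Planar networks with many terminals can be solved in $O(n\log^3n)$ time by a specialized algorithm \cite{planar}. Smoothed polynomial bounds are known for successive shortest paths \cite{brunsch}. We know of no earlier smoothed bound for Push-Relabel that improves on its worst case.

Warm starts for augmenting paths take $O(m\eta_1)$ time for $\ell_1$-error $\eta_1$ \cite{dmvw,pz}. Reusing flows between video frames is an established technique \cite{kt}. Our certificates are the local persistency conditions used for preprocessing in vision \cite{kovtun,sh}. What is new is that they control the running time of an algorithm that does no such preprocessing.

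A minimum cut with random weights is a ground state of the random field Ising model. Meinke and Middleton \cite{mm} observed in simulations that the heights and running time of Push-Relabel track the correlation length of this model. Comparing bulk noise with boundary capacity is the idea of Imry and Ma \cite{im}, made rigorous in \cite{aw} and discussed for correlated noise in \cite{ah}. Ding and Xia \cite{dx} and Aizenman, Harel and Peled \cite{ahp} proved exponential decay of boundary influence for the homogeneous planar model with white noise. We use that result for Theorem~\ref{thm:white} only. Lemma~\ref{lem:ring} is a relative of the perturbation argument in \cite{dx} and of ball growing in local flow algorithms \cite{oz}. The recursion in Lemma~\ref{lem:decay} is in the spirit of Dobrushin and Shlosman \cite{ds}.

\section{Push-Relabel With and Without the Heuristics}\label{sec:det}
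This section is deterministic. We first record what a certificate says about an arbitrary pseudo-flow.

\begin{lemma}\label{lem:cert}
Let $C$ be a source certificate and $f$ any pseudo-flow. For every nonempty $X\subseteq C$,
\begin{equation}\label{eq:cert}
e(X)+r(C\setminus X,X)>r(X,V\setminus C).
\end{equation}
Consequently, (a) every node of $C$ is reached from an excess node by a residual path inside $C$, and (b) if $C\not\subseteq S$, then $C$ contains a violated node of $(f,S)$.
\end{lemma}
\begin{proof}
By \eqref{eq:gain}, the left side of \eqref{eq:cert} minus the right side is $g(C)-g(C\setminus X)>0$. For (a), let $X$ be the set of nodes that reach the given node by residual paths inside $C$. Then $r(C\setminus X,X)=0$, so $e(X)>0$. For (b), take $X=C\setminus S$. Either $X$ has an excess node, or a residual arc enters $X$ from $C\cap S$.
\end{proof}

The mirrored statements hold for sink certificates. By (b), a source certificate lies on the source side of every minimum cut, and a sink certificate on the sink side. In particular, a network with finite certificate size has a unique minimum cut $S^*$.

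The next lemma forces source certificates to rise. We treat rounds after termination as empty rounds.

\begin{lemma}\label{lem:rise}
Let $C$ be a source certificate with $|C|\le k<n/2$. Suppose that at the start of some round a node of $C$ has height at most $k$. Then within $k$ rounds, some node of $C$ is raised from a height below $2k$.
\end{lemma}
\begin{proof}
Let $h_0\le k$ be the least height in $C$. Since $|C|\le k$, some $\theta\in\{h_0+1,\dots,h_0+k\}$ is not the height of any node of $C$. Let $X=\{v\in C:h(v)<\theta\}$. By validity, no residual arc goes from $C\setminus X$ to $X$. Writing $e_0$ and $r_0$ for the values at this moment, \eqref{eq:cert} gives
\begin{equation}\label{eq:stuck}
e_0(X)>r_0(X,V\setminus C).
\end{equation}
All heights in $X$ are below $2k<n$. Suppose none of them changes during the next $k$ rounds. We bound the amount pushed out of $X$ in two ways.

Mark the excess that is initially in $X$, and follow each marked unit until it leaves $X$ or fills a deficit. A node of $X$ with excess at the start of a round is processed in that round. It is not relabeled, so it pushes away all its excess. Every marked unit therefore descends at least one level per round. As $X$ spans at most $k$ levels, no marked unit remains after $k$ rounds. The units absorbed inside $X$ total at most its initial deficit. Hence at least $e_0(X)$ units are pushed out of $X$. They all go to $V\setminus C$, because $C\setminus X$ is higher than $X$.

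Now fix $x\in X$ and $w\notin C$. The residual capacity $r(x,w)$ grows only when $w$ pushes to $x$. After such a push $w$ is higher than $x$, and it stays higher while $h(x)$ is fixed. So the pushes from $x$ to $w$ total at most $r_0(x,w)$. Summing over $x$ and $w$ contradicts \eqref{eq:stuck}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
If $k\ge n/2$, the $O(n^3)$ bound suffices, so assume $k<n/2$. By the mirror of Lemma~\ref{lem:cert}(a), every node outside $S^*$ always has a residual path of length less than $k$ to a deficit node. Its height therefore stays below $k$.

Let $C$ be a source certificate with $|C|\le k$. Its nodes are raised from heights below $2k$ at most $2k^2$ times in total. If a node of $C$ had height at most $k$ after $2k^3$ rounds, then Lemma~\ref{lem:rise} would apply to each of the first $2k^2+1$ blocks of $k$ rounds, a contradiction. So after $2k^3$ rounds, all of $S^*$ is above height $k$ and height $k$ is unoccupied. A round takes $O(m)$ time, so this part takes $O(k^3m)$.

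At this point gap relabeling has made all of $S^*$ dead. Global relabeling does so within $O(m)$ further work, since no residual path descends across an unoccupied height.

All remaining active nodes have height below $k$, and the standard accounting applies. There are $O(km)$ further saturating pushes, and relabels and current-arc scans take $O(km)$ time. The sum of the heights of the active nodes starts at no more than $kn$. It grows by at most $kn$ through height increases and by at most $k$ per saturating push. Each non-saturating push lowers it by at least $1$. So the rest of the execution takes $O(k^2m)$ time.
\end{proof}

Without the heuristics, a certificate with two nodes can already be expensive. Call a pair $\{u,v\}$ in a grid network a \emph{trap} if $g(\{u\})<0$, $g(\{v\})<0$, $g(\{u,v\})>0$, and every other node $w$ joined by an arc to $u$ or $v$ has $b_w<-U$.

\begin{lemma}\label{lem:trap}
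Suppose both nodes of a trap start at height at most $1$. Then Push-Relabel with neither heuristic relabels them at least $n-1$ times in total, under every selection rule.
\end{lemma}
\begin{proof}
The other neighbors of $u$ and $v$ always have deficit, and hence height $0$. If $u$ has excess, then \eqref{eq:gain} gives $r(u,V\setminus\{u\})=e(u)-g(\{u\})>0$. So $u$ has a residual arc to $v$ or to a node of height $0$. The same holds for $v$. Each relabel thus raises $\max\{h(u),h(v)\}$ by at most $1$. By \eqref{eq:gain}, $e(\{u,v\})>0$ at all times, so the algorithm cannot stop until this maximum is $n$.
\end{proof}

\section{Smoothed Grids Have Small Certificates}\label{sec:smooth}
Let $S(b)$ be the smallest maximizer of $g_b$. In both of our models there are almost surely \emph{no ties}, meaning that $g(S)\ne g(S')$ whenever $S\subsetneq S'$. For white noise this is clear. Under Definition~\ref{def:smooth}, choose a tile $Q_z$ that meets $S'\setminus S$. Then $g(S')-g(S)$ is strictly increasing in $\lambda$, so it vanishes with probability zero.

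For $\Lambda\subseteq V$, let $C^s(\Lambda)$ maximize $g$ among the subsets of $\Lambda$. With no ties it is unique, and it is a source certificate. Define the sink certificate $C^t(\Lambda)$ in the same way in the reversed network. A node is \emph{decided in $\Lambda$} if it lies in $C^s(\Lambda)\cup C^t(\Lambda)$. Our goal is to show that each node is very likely to be decided in a small box.

\subsection{Outweighing a box by shifting its ring}
Put $\delta=2dU\ln(5\rho)/\rho$. The \emph{ring} of $z$ is $Q_z^2\setminus Q_z^1$.

\begin{lemma}\label{lem:ring}
Let $\beta,\beta'$ be weight vectors and $Z=S(\beta)\setminus S(\beta')$.
\begin{enumerate}
\item[(a)] If $\beta'\ge\beta$, then $Z=\emptyset$.
\item[(b)] If $\beta'\ge\beta$ outside $Q_z^1$, and $\beta'\ge\beta+\delta$ on the nodes of $Z$ in the ring of $z$, then $Z\subseteq Q_z^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bar c(X,Y)=c(X,Y)+c(Y,X)$. For disjoint sets, $g(X\cup Y)-g(Y)=g(X)+\bar c(X,Y)$. Let $X\subseteq Z$ be nonempty. Removing $X$ from $S(\beta)$ strictly lowers $g_\beta$, and adding $X$ to $S(\beta')$ does not raise $g_{\beta'}$. Thus
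\[
g_\beta(X)+\bar c(X,S(\beta)\setminus X)\ >\ 0\ \ge\ g_{\beta'}(X)+\bar c(X,S(\beta')),
\]
which implies
\begin{equation}\label{eq:compare}
(\beta'-\beta)(X)<\bar c(X,Z\setminus X).
\end{equation}
Taking $X=Z$ proves (a).

For (b), suppose $Z\not\subseteq Q_z^2$. Measure distance from the cube of side $3\rho$ that defines $Q_z^1$, so that the ring consists of the nodes at distances $1,\dots,\rho$. For $1\le i\le\rho$, let $n_i$ count the nodes of $Z$ at distance $i$, and put $N_i=n_i+\dots+n_\rho$. Apply \eqref{eq:compare} to the nonempty set $X$ of nodes of $Z$ at distance at least $i$. Every arc between $X$ and $Z\setminus X$ has its end in $X$ at distance exactly $i$. Hence $\delta N_i<Un_i$.

This gives $n_\rho\ge1$, and $N_{i+1}=N_i-n_i\le e^{-\delta/U}N_i$ for $i<\rho$. Therefore
\[
1\le N_\rho\le e^{-\delta(\rho-1)/U}N_1<e^{-\delta\rho/(2U)}(5\rho)^d=1,
\]
a contradiction.
\end{proof}

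\subsection{Decay of influence}\label{sec:decay}
Consider a $(\sigma,\rho)$-smoothed network satisfying \eqref{eq:scale}. Fix a node $o$, and translate the tile indices so that $o\in Q_0$. Let $\chi(\beta)$ be $1$ if $o\in S(\beta)$ and $0$ otherwise. By Lemma~\ref{lem:ring}(a), $\chi$ is nondecreasing. Define the \emph{influence} of $z$ by
\[
I(z)=\sup_{a,a'}\ \E\bigl[\chi(b+a')-\chi(b+a)\bigr],
\]
where $a,a'\in\mathbb{R}^V$ range over deterministic vectors that agree outside $Q_z^1$. Because of this supremum, the same quantity can be used again after we modify the weights.

\begin{lemma}\label{lem:shift}
For every deterministic $a$ and every nonempty tile $Q_y$,
\[
\E\bigl[\chi(b+a+\delta\psi_y)-\chi(b+a)\bigr]\le\frac{\delta}{\sigma}\,I(y).
\]
\end{lemma}
\begin{proof}
Write $b=b'+\lambda\psi_y$. Let $\mathcal P$ be the event, determined by $b'$, that the nondecreasing function $x\mapsto\chi(b'+a+x\psi_y)$ is not constant. Outside $\mathcal P$ the difference in the lemma is zero. On $\mathcal P$ it is nonzero only when $\lambda$ lies in an interval of length $\delta$ determined by $b'$. So the expectation is at most $(\delta/\sigma)\Pr[\mathcal P]$. Finally,
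\[
\Pr[\mathcal P]=\lim_{M\to\infty}\E\bigl[\chi(b+a+M\psi_y)-\chi(b+a-M\psi_y)\bigr]\le I(y).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decay}
If $j\ge0$ is an integer and $\|z\|\ge2j+1$, then $I(z)\le2^{-j}$.
\end{lemma}
\begin{proof}
Let $\|z\|\ge3$, so that $o\notin Q_z^2$, and let $a,a'$ agree outside $Q_z^1$. Let $\psi$ be the sum of $\psi_y$ over the nonempty tiles with $\|y-z\|=2$. Then $\psi\ge0$, and $\psi\ge1$ on the ring of $z$. Lemma~\ref{lem:ring}(b), with $\beta=b+a'$ and $\beta'=b+a+\delta\psi$, gives
\begin{equation}\label{eq:dominate}
\chi(b+a')\le\chi(b+a+\delta\psi).
\end{equation}
Add the fewer than $5^d$ terms of $\delta\psi$ one at a time, and apply Lemma~\ref{lem:shift} to each. By \eqref{eq:scale},
\[
I(z)\le\frac{5^d\delta}{\sigma}\max_{\|y-z\|=2}I(y)\le\frac12\max_{\|y-z\|=2}I(y).
\]
Since $I\le1$ and $\|y\|\ge\|z\|-2$, the lemma follows by induction on $j$.
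\end{proof}

\begin{lemma}\label{lem:tail}
The probability that $o$ is not decided in $Q_0^{2j}$ is at most $(4j+3)^d\,2^{-j}$.
\end{lemma}
\begin{proof}
Let $\Lambda=Q_0^{2j}$ and $H=Q_0^{2j+1}\setminus\Lambda$. No arc joins $\Lambda$ to $V\setminus(\Lambda\cup H)$. Once $M>U+\|b\|$, the set $S(b-M\one_H)$ avoids $H$, so it meets $\Lambda$ in $C^s(\Lambda)$. Likewise $S(b+M\one_H)$ contains $H$ and meets $\Lambda$ in $\Lambda\setminus C^t(\Lambda)$. The probability in question is therefore
\[
\lim_{M\to\infty}\E\bigl[\chi(b+M\one_H)-\chi(b-M\one_H)\bigr].
\]
Switch the tiles of $H$ from $-M$ to $M$ one at a time. There are at most $(4j+3)^d$ of them, and each contributes at most $2^{-j}$ by Lemma~\ref{lem:decay}.
\end{proof}

\subsection{From certificates to running time}
For $v\in Q_z$, let $j_v$ be the least power of two such that $v$ is decided in $Q_z^{2j_v}$. Let $R_v=(4j_v+1)\rho$ be the side of this box. By Lemma~\ref{lem:tail},
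\begin{equation}\label{eq:tail}
\Pr[R_v\ge x]=O\bigl(2^{-\Omega(x/\rho)}\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The certificate size satisfies $k\le\max_vR_v^d$. A union bound in \eqref{eq:tail} gives $\E[k^3]=O((\rho\log n)^{3d})$, and Theorem~\ref{thm:det} gives the upper bound.

For the lower bound, split a box of even side into $n/2$ adjacent pairs $\{u,v\}$. Join each pair by two opposite arcs of capacity $U/2$, and use no other arcs. Give $u$ weight $U/4$ and $v$ weight $-U/8$, and add independent tile offsets uniform in $[0,\sigma]$. As $\sigma\le U/16$, every pair is a trap. At a cold start $v$ has deficit and $(u,v)$ is residual, so both heights are at most $1$. Lemma~\ref{lem:trap} gives $n(n-1)/2$ relabels.
\end{proof}

Corollary~\ref{cor:gauss} follows by checking Definition~\ref{def:smooth}, which we do in Appendix~\ref{app:gauss}.

\subsection{White noise on piecewise constant images}
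In the plane, white noise hides a shift of order $\sigma/\rho$ on a whole tile, which is less than $\delta$. We will instead shift only thin strips along the contours and tile borders. The remaining nodes are handled by the following result, which is the zero-temperature case of the cited theorem in our notation.

\begin{lemma}[Theorem 1.1 of \cite{ahp}]\label{lem:ahp}
There are $K,\kappa>0$, depending only on $J/\sigma$, with the following property. In the nearest-neighbor grid $\Z^2$, let all capacities be $J$, and let the weights be independent Gaussians with variance $\sigma^2$ and any common mean. Then a node $v$ is decided in $\{u:\|u-v\|_1<w\}$ with probability at least $1-Ke^{-\kappa w}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
Assume $n$ is large. Let $\rho=\lceil\log^5n\rceil$, and let $j$ be a power of two in $[10\log_2n,20\log_2n]$. Choose $w=O(\log n)$ so that $25\rho^2Ke^{-\kappa w}\le n^{-10}$.

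Let $\Gamma_0$ consist of $\Gamma$ and the borders of all the squares that define the tiles. Let $\Gamma_i$ be the set of points within distance $iw$ of $\Gamma_0$. Let $\mathcal A_i$ be the linear space of vectors that are constant on every square missing $\Gamma_i$. These spaces grow with $i$. The space $\mathcal A_i$ contains the indicators of tiles and all vectors supported on $\Gamma_i$. Fix $o\in Q_0$, and define $I_i(z)$ like $I(z)$, but with $a,a'\in\mathcal A_i$. We claim that for $i<j$ and $\|z\|\ge3$,
\begin{equation}\label{eq:white}
I_i(z)\le\frac12\max_{\|y-z\|=2}I_{i+1}(y)+n^{-10}.
\end{equation}

Let $a,a'\in\mathcal A_i$ agree outside $Q_z^1$. Let $\psi_y$ be the indicator of $Q_y\cap\Gamma_{i+1}$, and let $\psi$ be the sum of $\psi_y$ over the $16$ tiles of the ring of $z$. As before, put $\beta=b+a'$, $\beta'=b+a+\delta\psi$ and $Z=S(\beta)\setminus S(\beta')$.

Consider a ring node $v\notin\Gamma_{i+1}$. The square of radius $w$ around $v$ misses $\Gamma_i$. It therefore lies in the tile of $v$, so $\beta'\ge\beta$ on it, and Lemma~\ref{lem:ahp} applies to $\beta$ on it. Except with probability $n^{-10}$, every such $v$ lies in a certificate for $\beta$ inside its square. If this is a sink certificate, then $v\notin S(\beta)$. If it is a source certificate, then it is also one for $\beta'$, so $v\in S(\beta')$. In both cases $v\notin Z$. All ring nodes of $Z$ then lie in $\Gamma_{i+1}$, where $\psi=1$. By Lemma~\ref{lem:ring}(b), inequality \eqref{eq:dominate} holds except with probability $n^{-10}$.

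There are $O(\rho)$ points of $\Gamma_0$ within distance $jw\le\rho$ of a tile. So the support of $\psi_y$ has size $q=O(\rho j^2w^2)=O(\rho\log^4n)$. If $q>0$, orthogonal projection writes $b=b'+\lambda\psi_y$, where $\lambda$ is independent of $b'$ and Gaussian with variance $\sigma^2/q$. The proof of Lemma~\ref{lem:shift} now uses only vectors in $\mathcal A_{i+1}$. It bounds the effect of adding $\delta\psi_y$ by $(\delta\sqrt q/\sigma)I_{i+1}(y)$. Since
\[
\delta\sqrt q/\sigma=O\bigl(\log\rho\cdot\log^2n/\sqrt\rho\bigr)=o(1),
\]
summing over the $16$ tiles proves \eqref{eq:white}.

Iterating \eqref{eq:white} gives $I_0(z)\le2^{-j}+2n^{-10}\le3n^{-10}$ for $\|z\|\ge2j+1$. The proof of Lemma~\ref{lem:tail} uses only vectors in $\mathcal A_0$. With a union bound over $o$, it shows that $k=O((\rho j)^2)$ except with probability $O(n^{-8})$. With no ties, $k\le n$ always. So $\E[k^3]=\log^{O(1)}n$, and Theorem~\ref{thm:det} gives the upper bound.

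For the lower bound, $V$ contains $\Omega(n)$ disjoint $4\times4$ squares that miss $\Gamma$. In each, fix two adjacent interior nodes. With probability bounded below by a constant, both have weight in $(3J,4J)$ and their six other neighbors have weight below $-U$. The pair is then a trap. At a cold start both nodes have residual arcs to deficit nodes, so their heights are at most $1$. Lemma~\ref{lem:trap} gives $\Omega(n^2)$ expected relabels.
\end{proof}

\section{Warm-starting in Time Proportional to the Error}\label{sec:warm}
Certificates can be found by running Push-Relabel on small boxes. Give each $v\in\Lambda$ the weight $b_v-c(v,V\setminus\Lambda)$ in the subnetwork induced by $\Lambda$. Its gain function agrees with $g$ on subsets of $\Lambda$. So Algorithm~\ref{alg:pr} returns an optimal pair $(f',C)$ with $C=C^s(\Lambda)$, in time $O(|\Lambda|^3)$.

To \emph{install} $C$ in a prediction $(f,S)$, we add $C$ to $S$, copy $f'$ on the arcs inside $C$, saturate the arcs leaving $C$, and empty the arcs entering $C$. Afterwards no node of $C$ has deficit and no residual arc leaves $C$. Outside $C$, the values $e(v)$ have not decreased. Sink certificates are found and installed in the mirrored way.

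\begin{algorithm}[ht]
\caption{Warm Start by Local Push-Relabel}\label{alg:warm}
\begin{algorithmic}
\State \textbf{Input}: a grid network, a prediction $(f,S)$, and the list $W$ of violated nodes
\While{some unmarked node $v$ is violated}
\State Let $Q_z$ be the tile of $v$
\For{$j=1,2,4,\dots$ until $v$ is decided in $Q_z^{2j}$}
\State Compute $C^s(Q_z^{2j})$ and $C^t(Q_z^{2j})$ with Algorithm~\ref{alg:pr}
\EndFor
\State Install the certificate $C$ that contains $v$, and mark its nodes
\State Recheck $C$ and its neighbors for violations
\EndWhile
\State \textbf{Output}: $(f,S)$, modified in place
\end{algorithmic}
\end{algorithm}

Call a node \emph{misplaced} if it lies in exactly one of $S$ and $S^*$. Call it \emph{clean} if it is not misplaced and is not a violated node of $(f,S^*)$.

\begin{lemma}\label{lem:clean}
Installing a certificate makes its nodes clean and keeps all clean nodes clean.
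\end{lemma}
\begin{proof}
By symmetry, let $C\subseteq S^*$ be a source certificate. Its nodes end up in $S$, with no deficit and no residual arc leaving $C$, so they are clean. Let $u\notin C$ be clean. Its membership in $S$ does not change. Every new residual arc points into $C$, so none goes from $S^*$ to $V\setminus S^*$. If $u\in S^*$, then $e(u)$ does not decrease. If $u\notin S^*$, then no residual arc went from $C$ to $u$, so the flow between them is unchanged and so is $e(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Each iteration marks the chosen node $v$ and takes $O(R_v^{3d})$ time. Marked nodes are clean by Lemma~\ref{lem:clean}. A clean node can be violated in $(f,S)$ only through a residual arc whose other endpoint is misplaced. That endpoint is unmarked and violated. So when the loop ends, no node is violated.

A chosen node is violated, so it or one of its neighbors is not clean. By Lemma~\ref{lem:clean}, that node was not clean initially. An initially unclean node is in $W$, is misplaced, or has a misplaced neighbor. By Lemma~\ref{lem:cert}(b), the certificate of a misplaced node $u$ contains a node of $W$, so $\operatorname{dist}(u,W)\le R_u$. Hence every chosen node is within distance $2$ of some $u$ with $\operatorname{dist}(u,W)\le R_u$. The running time is
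\[
O\Bigl(\sum_{u\in V}\one\bigl[R_u\ge\operatorname{dist}(u,W)\bigr]\sum_{\|v-u\|\le2}R_v^{3d}\Bigr).
\]

By \eqref{eq:tail}, with probability at least $1-1/n$ all $R_v$ are $O(\rho\log n)$. This event does not involve the prediction, and on it the sum is $O(\eta(\rho\log n)^{4d})$.

If $W\subseteq W_0$, then Cauchy--Schwarz and \eqref{eq:tail} bound the expected term for $u$ by $O(\rho^{3d})\,2^{-\Omega(\operatorname{dist}(u,W_0)/\rho)}$. These bounds sum to $O(|W_0|\rho^{4d})$.
\end{proof}

\section{Conclusions}
Either relabeling heuristic takes FIFO Push-Relabel from at least quadratic to near-linear smoothed time on grids. Noise makes the minimum cut locally certifiable, local certificates open a gap at a low height, and the heuristic detects that gap.

The results have three limits. First, the perturbation must give every node a terminal weight, so it is not enough to perturb the existing arcs of a network with few terminals. Second, our white-noise result is restricted to piecewise constant planar images. In three dimensions, weak white noise leaves a node undecided in arbitrarily large boxes with probability bounded away from zero \cite{imbrie}, so that case needs a different argument. Third, Theorem~\ref{thm:det} fails for the highest-label rule with gap relabeling (Appendix~\ref{app:examples}). We leave open the smoothed running time of that rule.

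\appendix
\section{More on the Noise Model and the Selection Rule}

\subsection{Gaussian fields}\label{app:gauss}
\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Fix a smooth $\varphi\ge0$ that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$. Let $\Psi(x)=\varphi(x/\rho-z)$ for $x\in\Z^d$, and let $\psi_z$ be its restriction to $V$. Let $\Sigma$ be the covariance matrix of $b$. It is positive definite because the spectral density is bounded below.

Put $q=\psi_z^\top\Sigma^{-1}\psi_z$ and $\lambda=\psi_z^\top\Sigma^{-1}b/q$. Then $\lambda$ is Gaussian with variance $1/q$ and is independent of $b-\lambda\psi_z$. By Parseval and Cauchy--Schwarz,
\[
q=\sup_{x\ne0}\frac{\langle x,\psi_z\rangle^2}{x^\top\Sigma x}
=O\Bigl(\sigma_0^{-2}\int_{[-\pi,\pi]^d}\|\omega\|^\alpha|\widehat\Psi(\omega)|^2\,d\omega\Bigr).
\]
Parseval applied to $\Psi$ and to its $d$-th differences gives $\int|\widehat\Psi|^2=O(\rho^d)$ and $\int\|\omega\|^{2d}|\widehat\Psi|^2=O(\rho^{-d})$. H\"older's inequality then gives $q=O(\sigma_0^{-2}\rho^{d-\alpha})$.

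So for every $\rho$, the network is $(\sigma,\rho)$-smoothed with $\sigma\rho=\Omega(\sigma_0\rho^{(\alpha-d+2)/2})$. The exponent is positive, so \eqref{eq:scale} holds for some $\rho=(2+U/\sigma_0)^{O(1)}$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Two quadratic examples with gap relabeling}\label{app:examples}
Both examples start from $f=0$ with exact distances as heights, and use gap relabeling only.

\emph{The noise is needed.} Fill half of a box with the unperturbed pairs from the proof of Theorem~\ref{thm:main}. In the other half, place a directed path $p_\ell\to\dots\to p_0$ with $\ell=\Omega(n)$, where $p_0$ has negative weight and the other path nodes have weight zero. The path keeps heights $0,\dots,\ell$ occupied. Each pair must therefore climb past height $\ell$ one level at a time, which takes $\Omega(n^2)$ relabels in total.

\emph{The selection rule matters in Theorem~\ref{thm:det}.} Take the same path with unit capacities and $b_{p_0}=-1$. For each $i$, add a node $x_i$ of weight $10$ and a node $y_i$ of weight $-2$. Add an arc $(x_i,p_i)$ of capacity $5$ and an arc $(x_i,y_i)$ of capacity $1$. Finally add $\ell$ pairs $\{u,v\}$ of nodes of weight $1$, each with two opposite arcs of capacity $3$ and an arc $(v,p_2)$ of capacity $1$.

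The sets $\{x_i,p_i\}$ and $\{u,v\}$ are source certificates, and each $\{y_i\}$ is a sink certificate. So $k=2$, and the FIFO rule takes $O(n)$ time. However, the pairs start at height at least $3$, and until their excess is dead, every other active node has height at most $2$. The highest-label rule thus works only on the pairs while the path keeps heights $0,\dots,\ell$ occupied. Both arcs inside a pair are always residual, so each pair again climbs one level at a time, for $\Omega(n^2)$ relabels.

\end{document}
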